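# Linear Transitions Reduce Reinforcement Learning to Contextual Bandits with Known Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized linear MDP combines linear transitions with generalized linear rewards. We determine which reward models can be combined with linear transitions. Consider episodic MDPs with horizon $H$, i.i.d. initial states, rewards in $[0,1]$, and transitions linear in a known $d$-dimensional feature map. The reward class is arbitrary, and the action space may be infinite. Associate with the class an i.i.d. contextual bandit whose payoff is the reward plus a known linear function of the transition features, called the offset.

Any learner with expected regret $R$ in this bandit, for offsets of norm at most $30dH$, yields a reinforcement learning algorithm with expected regret $\widetilde O(d^{5/2}H^3(R+\sqrt{dHT}))$ over $T$ episodes. The computational overhead is polynomial. A converse holds when two absorbing states are available. The MDP is then learnable at every horizon exactly when the bandit is learnable at every offset radius, and the same is true of each regret rate $T^a$ with $a\ge1/2$, up to logarithms.

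For learners that tolerate adaptive contexts and arbitrary bounded offsets, we reduce the factor on $R$ to $\widetilde O(dH^5)$. This dependence on $d$ is optimal.

## 1 Introduction

Linear MDPs (Jin et al., 2020) permit efficient reinforcement learning (RL) in large state spaces, but they require linear rewards. Zhang et al. (2025) proposed the generalized linear MDP (GLMDP), which keeps transitions linear in features $\phi$ and lets the mean reward be $g(\langle\phi_r,\theta\rangle)$. They observed that the class

$$\mathcal F=\{\text{mean reward}+\langle\phi,\beta\rangle\}\tag{1}$$

is Bellman complete. They also gave a $\sqrt T$ regret bound for known links whose derivative is bounded above and away from zero.

Their completeness argument uses nothing about the reward. This raises a broader question: *how rich can rewards become before an MDP with linear transitions stops being learnable, and at what rate can it be learned?* We show that the answer is determined by a one-step problem, the contextual bandit over (1) with $\beta$ known.

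**The difficulty.** Value iteration uses reward estimates and pointwise confidence intervals, and a general bandit learner supplies neither. It returns only actions, and its guarantee is an average over the contexts it saw. Its data cannot be reused when the continuation value changes. Collecting new data by replaying old policies incurs their regret again. Finally, the usual elliptical bonus is nonlinear, so it takes the learner outside (1).

**Our algorithm and results.** We run backward induction with bandit learners as the maximization step. Three observations make this work. First, a learner's error is a nonnegative function of the state. Under a suitably weighted design matrix, its average therefore controls its backup at every state-action pair. Second, the nonlinear bonus can be emulated by training a few learners on random linear offsets and playing their least familiar proposal. This needs no comparison of rewards. Third, replaying only a small fraction of the past keeps inherited regret from accumulating.

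**Contributions.**

- **A reduction for every reward class**, which preserves the bandit's regret up to polynomial factors in $d,H$, logarithms, and an additive $\sqrt T$ term (Theorem 1).
- **A characterization** of learnability, and of regret exponents of at least $1/2$, when two absorbing states are available (Corollary 1).
- **The optimal price in $d$** for learners that tolerate adaptive contexts and arbitrary bounded offsets (Theorems 2 and 3).
- **A boundary for GLMDP extensions.** With finitely many actions, an arbitrary state baseline outside the link allows $\sqrt T$ regret. Inside a logistic link, it can force linear regret (Corollary 2).

Section 2 sets up the problem, Section 3 gives the algorithms, and Section 4 states the guarantees. Section 5 concludes. The appendices contain related work (A), pseudocode (B), and proofs (C–H).

## 2 Linear-Transition MDP Framework

The spaces $\mathcal S$ and $\mathcal A$ are standard Borel. We assume that maxima over actions are attained measurably, as they are for finite $\mathcal A$. The known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$. A transition kernel is *linear* if

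$$\mathbb P(\cdot\mid x,a)=\langle\phi(x,a),\mu(\cdot)\rangle,\qquad \|\mu f\|_2\le\sqrt d\,\|f\|_\infty,\quad\text{where }\mu f:=\int f\,d\mu .\tag{2}$$

A *reward model* assigns to each $(x,a)$ a distribution on $[0,1]$, with mean $r(x,a)$. Let $\mathcal R$ be any set of reward models. An MDP consists of an initial distribution and, for each $h\in[H]$, a linear kernel $\mathbb P_h$ and a model in $\mathcal R$ with mean $r_h$. All of these are unknown. The observed reward at step $h$ is $y_h$.

A *rule* maps states to action distributions. A *policy* is a sequence of $H$ rules, or a mixture of such sequences. Let $J(\pi)$ be its expected return and $J^*$ the optimal return. With the usual value functions,

$$\mathrm{SubOpt}(\pi):=J^*-J(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[V_h^*(x_h)-Q_h^*(x_h,a_h)\big].\tag{3}$$

Expected regret is $TJ^*$ minus the expected total reward over $T$ episodes. We write $\mathsf{RL}_H(T)$ for its minimax value.

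**Definition 1 (Offset bandit).** An instance consists of an unknown model in $\mathcal R$, an unknown distribution $D$ on $\mathcal S$, and a known offset $b=\langle\phi,\beta\rangle$ with $\|\beta\|_2\le B$. In round $t$ the learner chooses a rule $\pi_t$. It then observes $x_t\sim D$, plays $a_t\sim\pi_t(x_t)$, and sees the reward. Its regret is

$$\sum_{t=1}^T\mathbb E_{x\sim D,\,a\sim\pi_t(x)}\Big[\max_{a'}(r+b)(x,a')-(r+b)(x,a)\Big].\tag{4}$$

We write $\mathsf{Ban}_B(T)$ for the minimax expectation of (4).

We use learners as black boxes. We run them, save their memory, and sample from saved rules. The following assumption is needed only for the converse.

**Assumption 1.** There are states $x^+$ and $x^-$ at which every model always pays $1$ and $0$, respectively. Some linear kernel makes both states absorbing.

One can arrange this by adjoining two states and two feature coordinates, which leaves $\mathsf{Ban}_B$ unchanged (Appendix C).

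**Proposition 1 (Converse).** *Under Assumption 1, $\mathsf{Ban}_{(H-1)/2}(T)\le\mathsf{RL}_H(T)$ for all $H\ge2$.*

## 3 Algorithms

### 3.1 Bandit Value Iteration with Replay

The algorithm, BVIR, has positive integer parameters $K,n,M,\iota$, a tolerance $\tau\ge0$, and a bonus scale $\gamma$. Their values are given in Appendices D and E. Set

$$m=2d\iota,\quad s=\sqrt{8(K+1)n\iota},\quad \kappa=M\Big(s+\frac{\tau}{H\sqrt d}\Big),\quad \alpha=11H\sqrt d\,\kappa,\quad \Gamma=25KH\gamma.\tag{5}$$

**Stored episodes.** For each step $h$, BVIR keeps a list $\mathcal L_h$ of episodes, initially empty. It defines

$$\Lambda_h=\kappa^2I+\sum_{i\in\mathcal L_h}\frac{\phi(x_h^i,a_h^i)\phi(x_h^i,a_h^i)^\top}{N_h^i(x_h^i,a_h^i)},\qquad N_h(x,a)=\|\phi(x,a)\|_{\Lambda_h^{-1}}.\tag{6}$$

We call $N_h$ the *novelty*. The function $N_h^i$ is the novelty that was in force when episode $i$ was played. It is positive because (2) forces $\phi\ne0$. The list also stores the episode's policy $\pi^i$, including the mixing over replay indices described next.

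**Passes and stages.** A *pass* sets $\widehat\beta_H=0$ and runs *stages* $h=H,\dots,1$. Every episode of stage $h$ has three parts:

- For the steps before $h$, it draws $i$ uniformly from $\mathcal L_{h-1}$ and follows $\pi^i$.
- At step $h$, it uses a rule specified below.
- At each step $k>h$, it uses the rule $\widehat\pi_k$ built earlier in the pass.

Thus the states $x_h$ within a stage are i.i.d. Put $n_1=n$, and $n_h=\lceil|\mathcal L_{h-1}|/M\rceil$ for $h>1$. If $n_h=0$, the stage plays nothing, chooses $\widehat\pi_h$ arbitrarily, and sets $\widehat\beta_{h-1}=0$.

**Training.** Draw independent uniform $\sigma_1,\dots,\sigma_K\in\{\pm1\}^d$ and set

$$\xi_j=2\alpha\langle\phi,\Lambda_h^{-1/2}\sigma_j\rangle.\tag{7}$$

Start $K$ bandit learners, giving learner $j$ the offset $\langle\phi,\widehat\beta_h\rangle+\xi_j$. Run $n_h$ rounds. In round $t$, each learner $j$ controls step $h$ of one episode with its rule $\pi_{j,t}$ and receives $(x_h,a_h,y_h)$.

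**Freezing.** At state $x$, the rule $\widehat\pi_h$ draws $t$ uniformly from $[n_h]$ and samples $a_j\sim\pi_{j,t}(x)$ for each $j$. It plays a proposal with the largest $N_h(x,a_j)$.

**Evaluation.** Let $U_h$ be $\langle\phi,\widehat\beta_h\rangle+3\gamma N_h$, clipped to $[0,H]$. Play $n_h$ episodes with $\widehat\pi_h$ at step $h$. If $h>1$, form one vector $X$ per episode, using its replay index $i$, and set

$$X=\frac{\phi(x_{h-1},a_{h-1})}{N^i_{h-1}(x_{h-1},a_{h-1})}\big(y_h+U_h(x_h,a_h)\big),\qquad \widehat\beta_{h-1}=\frac{|\mathcal L_{h-1}|}{n_h}\,\Lambda_{h-1}^{-1}\sum X.\tag{8}$$

**Novelty test.** After every training round and every evaluation episode, sum $N_k(x_k,a_k)$ over the current stage, for each $k\ge h$. If a sum is at least $1$, append the stage's episodes to $\mathcal L_k$ for one such $k$, as a single *block*, and end the pass. Whenever a pass ends, a new one begins. The matrices (6) are therefore constant within a pass.

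### 3.2 A Variant for Robust Learners

**Definition 2 (Robust learner).** Modify Definition 1 as follows. Before each round, an adversary who knows the history and the learner's earlier rules chooses a hidden distribution $D_t$ and a revealed function $b_t:\mathcal S\times\mathcal A\to[-30dH,30dH]$. A learner is *$R$-robust* if, for every model and adversary, its regret over $T$ rounds is at most $R$ with probability at least $1-1/(HT)$.

The variant uses $K=1$ and $\xi_1=\alpha N_h$. It keeps one learner per step and never restarts it.

Play proceeds in phases of $1,2,4,\dots$ episodes, each starting a new pass with empty lists. Each phase has a target $v$, and the first has $v=0$. After a phase of length $T''$ with average return $\bar y$, the next target is $v=(\bar y-H\sqrt{2\iota/T''})_+$.

After each episode that does not trigger the novelty test, we apply a **shortfall test**. If $v-\text{return}$, summed over the current stage, exceeds $3\Gamma$, the pass ends and nothing is stored.

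## 4 Theoretical Analysis

Throughout, $C$ denotes an absolute constant.

### 4.1 Equivalence with the Offset Bandit

**Theorem 1 (Reduction).** *Suppose a learner has expected regret at most a known number $R$ over $T$ rounds on every offset bandit with $B=30dH$. Put $\bar R=R+\sqrt{dHT}$. Then on every MDP of Section 2, BVIR has expected regret at most*

$$C\,d^{5/2}H^3\,\bar R\,\log^7\!\big(2+dHT/\bar R\big).$$

*Apart from evaluating $\phi$, it uses $\mathrm{poly}(d,H,\log T)$ arithmetic operations and calls to the learner per episode.*

The reward class and the action space enter only through $R$. The logarithm involves $T/\bar R$ rather than $T$, so even arbitrarily slow sublinear rates remain sublinear.

**Corollary 1 (Characterization).** *Fix $\phi$ and $\mathcal R$ satisfying Assumption 1. For $H\ge2$,*

$$\mathsf{Ban}_{(H-1)/2}(T)\ \le\ \mathsf{RL}_H(T)\ \le\ \widetilde O\Big(d^{5/2}H^3\big(\mathsf{Ban}_{30dH}(T)+\sqrt{dHT}\big)\Big).$$

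*Moreover, $\mathsf{RL}_H(T)=o(T)$ for every $H$ if and only if $\mathsf{Ban}_B(T)=o(T)$ for every $B$. The same equivalence holds with $\widetilde O(T^a)$ in place of $o(T)$, for each $a\in[1/2,1)$.*

Both reductions have polynomial overhead, so they also transfer polynomial-time algorithms.

**Comparison with existing work.** General regret bounds for RL involve the entropy of a value class together with its eluder dimension (Wang et al., 2020) or a coverability coefficient (Xie et al., 2023). These conditions are sufficient but not necessary. Upper and lower bounds based on the decision-estimation coefficient (Foster et al., 2021) are separated by an estimation complexity, which can be infinite here. Corollary 1 has no such factor. For linear or generalized linear rewards, specialized algorithms have better powers of $d$ and $H$ than Theorem 1.

### 4.2 The Price of the Transition Dimension

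**Theorem 2 (Linear price).** *Given an $R$-robust learner and the value $R$, the variant of Section 3.2 has expected regret at most*

$$C\,dH^5\big(R+d\sqrt T\big)\log^3(2HT).$$

**Theorem 3 (Lower bound).** *Let $d\ge2$, let $A\ge d$ be a multiple of $4$, and set $H=2$ and $T=(d-1)A/4$. There are $\phi$ and $\mathcal R$ such that $\mathsf{Ban}_B(T)\le A$ for all $B$, a $(1+A\ln(2T))$-robust learner exists, and*

$$\mathsf{RL}_2(T)\ge(d-1)A/16.$$

Take $A$ to be a large power of $d$. Theorem 3 then excludes every bound of the form $\widetilde O(d^{1-\epsilon}R+\mathrm{poly}(d)\sqrt T)$, even for robust learners and $H=2$.

### 4.3 Consequences for Reward Modeling

**Corollary 2.**

*(a) Baseline outside the link. Let $\mathcal A$ be finite and $r(x,a)=c(x)+g(\langle\phi_r(x,a),\theta\rangle)$. Here $c$ is an arbitrary unknown measurable function, $g$ is known and 1-Lipschitz, $\phi_r\in\mathbb R^{d_r}$ is known with $\|\phi_r\|_2\le1$, and $\|\theta\|_2\le\Theta$. Then $\mathsf{RL}_H(T)=\widetilde O(\mathrm{poly}(d,H)\sqrt{|\mathcal A|d_rT})$.*

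*(b) Baseline inside the link. Let $\mathcal S=\mathbb N$, $\mathcal A=\{0,1\}$, and $\phi(x,a)=e_a$. Let rewards be Bernoulli with mean $g(c(x)+a)$, where $g$ is logistic and $c:\mathbb N\to\{0,2\}$ is unknown. After adjoining the states of Assumption 1, $\mathsf{RL}_2(T)=\Omega(T)$.*

*(c) Concave rewards. Let $\mathcal S$ be finite, $\mathcal A$ the unit ball of $\mathbb R^p$, and $\phi(x,\cdot)$ affine. If each $r(x,\cdot)$ is concave and 1-Lipschitz, then $\mathsf{RL}_H(T)=\widetilde O(\mathrm{poly}(|\mathcal S|,p,d,H)\sqrt T)$.*

In (a), the reward and value classes can have infinite entropy. In (b), the ordinary contextual bandit is trivial because action 1 is always better, so offsets cannot be dropped from the characterization. Part (c) shows why it matters that Theorem 1 uses only linear offsets: they preserve concavity, whereas an elliptical bonus need not.

## 5 Discussion and Conclusion

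With known linear transition features, whether a new reward model can be learned is a question about one-step decisions. A positive answer comes with an RL algorithm, and a negative answer rules out every algorithm.

Some quantitative questions remain. The two sides of Corollary 1 use different offset radii, which is why the equivalence quantifies over all horizons. For learners limited to i.i.d. contexts and linear offsets, the optimal price lies between $d$ and $d^{5/2}$. We have not optimized the powers of $H$, and rates below $\sqrt T$ are not preserved. Replay also relies on i.i.d. initial states, so our results do not cover adversarial starts.

## A Related Works

**Nonlinear rewards.** The model and the class (1) come from Zhang et al. (2025). Wagenmaker et al. (2022) allow nonlinear rewards with linear transitions when the reward is known. Bandits with an arbitrary baseline were studied by Greenewald et al. (2017) and Krishnamurthy et al. (2018). Hu et al. (2026) obtain $\widetilde O(T^{3/4})$ regret in linear MDPs from offline estimation and planning oracles for a model class.

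**Reductions to bandits.** V-learning (Jin et al., 2021) and Kash et al. (2024) place an adversarial bandit learner at each state of a tabular problem. Backward policy search from a given state distribution goes back to Bagnell et al. (2003).

The closest architecture is V-learning with policy replay (Wang et al., 2023); see also Cui et al. (2023) and Zanette and Wainwright (2022). We take replay and repeated backward passes from this line of work. Wang et al. bound sample complexity, and they require the subroutine to have a regret guarantee at *every state*. They note that this is stronger than a contextual bandit guarantee. We need only the ordinary averaged guarantee, and we charge the regret of every replayed episode.

**Other borrowed tools.** Weighting by inverse uncertainty is used against corruption by He et al. (2022). Optimism through several random linear perturbations appears in Ishfaq et al. (2021), who take the largest perturbed value. Values are unavailable to us, so we select by novelty. Counting updates by determinants follows Abbasi-Yadkori et al. (2011). Lemma H.6 is a standard confidence-boosting argument.

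## B Algorithm Pseudocode

**Algorithm B.1 (BVIR).** Start with empty lists, and stop after $T$ episodes.

1. Compute (6) and set $\widehat\beta_H=0$.
2. For $h=H,\dots,1$:
   - If $n_h=0$, choose any $\widehat\pi_h$, set $\widehat\beta_{h-1}=0$, and go to the next stage.
   - Draw (7) and train $K$ learners for $n_h$ rounds.
   - Freeze $\widehat\pi_h$ and play $n_h$ evaluation episodes. If $h>1$, compute (8).
   - Whenever the novelty test fires, store the block and go to line 1.
3. Go to line 1.

An offset outside the learner's permitted range is replaced by zero. This never happens on the events used in the proofs.

## C Proof of Proposition 1

Let $\mu^\circ$ represent the kernel of Assumption 1, and put $u=\mu^\circ\mathbf 1$. Then $\langle\phi,u\rangle\equiv1$ and $\|u\|_2\le\sqrt d$.

Take a bandit instance with $\|\beta\|_2\le(H-1)/2$. Build an MDP with initial distribution $D$ and the same reward model at every step. Its first transition goes to $x^+$ with probability $\frac12+\langle\phi,\beta\rangle/(H-1)$, and otherwise to $x^-$. Later transitions use $\mu^\circ$. Writing $f_\pm=f(x^\pm)$, the first kernel has

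$$\mu f=\frac{f_++f_-}{2}\,u+\frac{f_+-f_-}{H-1}\,\beta,\qquad \|\mu f\|_2\le\sqrt d\,\frac{|f_++f_-|+|f_+-f_-|}{2}\le\sqrt d\,\|f\|_\infty.$$

It is therefore linear, and $Q_1^*=r+\langle\phi,\beta\rangle+(H-1)/2$.

A bandit learner knows $\beta$, so it can simulate everything after the first reward. Running any RL algorithm in this simulation gives a bandit learner with the same expected regret. ∎

**Adjoining the two states.** Given any linear kernel, define $u$ from it as above. Give $x^+$ and $x^-$ the features $e_{d+1}$ and $e_{d+2}$, and pad the old features with zeros. Then $\mu^\circ f=(f_-u,f_+,f_-)$ satisfies (2) in dimension $d+2$ and makes both states absorbing. All actions tie at the new states, so a bandit learner can skip those rounds at no cost.

## D Proof of Theorem 1 and Corollary 1

### D.1 Conventions

Let $B=30dH$. Both parameter choices below satisfy

$$M\ge2(K+1)m,\qquad 2^\iota\ge1+T/\kappa,\qquad\gamma\ge\alpha,\qquad|\xi_j|\le\gamma N_h.\tag{9}$$

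The lemmas of Appendix H use no other property of these choices.

The *cost* of a set of episodes is the sum of $\mathrm{SubOpt}(\pi^i)$ over it. Expected regret equals expected total cost. If time expires during a training round, we complete that round in the analysis, which can only increase the cost.

**Regular stages.** Let $Z_k=\Lambda_k^{-1/2}\phi\phi^\top/N_k$, evaluated at step $k$ of an episode. A stage is *regular* if the following two conditions hold.

- **(C1)** For each $k$, $\big\|\sum_i(Z_k^i-\mathbb E_{\pi^i}Z_k)\big\|_F\le s$, where $i$ ranges over the stage's episodes.
- **(C2)** If the stage computes (8), then $\big\|\Lambda_{h-1}^{-1/2}\sum(X-\mathbb EX)\big\|_2\le2Hs$. The expectation is conditional on the history up to the end of training.

**Accurate stages.** In stage $h$, let $D$ be the law of $x_h$, and let $a^*(x)$ maximize $Q_h^*(x,\cdot)$. Define

$$q=r_h+\langle\phi,\widehat\beta_h\rangle,\qquad \Delta_j(x,a)=\max_{a'}(q+\xi_j)(x,a')-(q+\xi_j)(x,a),$$

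$$\mathcal X=\big\{x:\max_j\xi_j(x,a^*(x))<\alpha N_h(x,a^*(x))\big\},$$

$$\epsilon_t=\sum_{j=1}^K\mathbb E_{x\sim D,\,a\sim\pi_{j,t}(x)}\Delta_j(x,a)+B\,D(\mathcal X).$$

The stage is *accurate* if $\sum_t\epsilon_t\le\tau$ over the rounds it plays. Empty stages are regular and accurate.

**The invariant.** Put $\bar V_h(x)=\mathbb E_{a\sim\widehat\pi_h(x)}[(r_h+U_h)(x,a)]\in[0,2H]$, and $\bar V_{H+1}=0$. Property $(I_h)$ states that $\|\widehat\beta_h\|_2\le8H\sqrt d$ and, at every $(x,a)$,

$$\mathbb P_hV_{h+1}^*-\alpha N_h\ \le\ \langle\phi,\widehat\beta_h\rangle\ \le\ \mathbb P_h\bar V_{h+1}+\alpha N_h.$$

Property $(I_H)$ holds in every pass.

### D.2 Proof of Theorem 1

If $\bar R>T$, the trivial bound $HT$ suffices. Otherwise $T\ge dH$. Choose

$$\iota=\lceil\log_2(2+2dHT/\bar R)\rceil,\qquad K=22\iota,\qquad n=\lceil T/(dH)\rceil,$$

$$M=2(K+1)m,\qquad\tau=20000\,\iota^{5/2}\bar R,\qquad\gamma=2\sqrt d\,\alpha.$$

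Since $\kappa\ge\bar R/(dH)$, condition (9) holds. Each of the $K$ learners is the boosted learner of Lemma H.6.

**Number of stages.** By Lemma H.1, at most $Hm$ passes end by storing a block. A completed pass uses at least $n$ episodes, so at most $dH$ passes are completed. There are thus at most $H(Hm+dH+1)\le2H^2m$ stages.

**Regularity and accuracy.** Condition on a history in which all earlier stages were regular and accurate. Lemma H.4 gives $(I_h)$ for the current stage. Its offset vectors therefore have norm at most

$$8H\sqrt d+2\alpha\sqrt d/\kappa\le30dH.$$

Its contexts are i.i.d., so Lemma H.6 applies conditionally on the $\sigma_j$. Since $n\le2T/(dH)$, each learner has regret at most $900\iota^{3/2}\bar R$, except with probability $3\iota2^{-\iota}$. Early interruption only reduces this regret.

For a unit vector $w$, the variable $Y=\langle\sigma_j,w\rangle$ is symmetric, with $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. The Paley–Zygmund inequality gives $\Pr(Y\ge1/2)\ge3/32$. Hence

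$$\mathbb E\,D(\mathcal X)\le(29/32)^K\le e^{-2\iota}.$$

By Markov's inequality, except with probability $e^{-\iota}$, we have $nB\,D(\mathcal X)\le60Te^{-\iota}\le30\bar R$.

Together these bounds give $\sum_t\epsilon_t\le\tau$. Adding Lemma H.2, the stage is regular and accurate except with probability $C(H+\iota^2)2^{-\iota}$.

Take a union bound over the first stage that fails, and use $2^{-\iota}\le\bar R/(2dHT)$. Failure contributes at most

$$HT\cdot2H^2m\cdot C(H+\iota^2)2^{-\iota}\le CH^3\iota^3\bar R$$

to the expected regret.

**Cost without failure.** If all earlier stages cost at most $2\Gamma$, Lemma H.5 bounds the cost of the next by $\frac12\cdot2\Gamma+\Gamma=2\Gamma$. By induction, the total cost is at most $4H^2m\Gamma$. Finally,

$$\gamma=22M(dHs+\sqrt d\,\tau)\le Cd^{3/2}\iota^{9/2}\bar R,$$

so $4H^2m\Gamma\le Cd^{5/2}H^3\iota^{13/2}\bar R$.

**Computation.** A policy in $\mathcal L_{h-1}$ was created in a stage of index at most $h-1$. Sampling it therefore follows at most $H$ pointers. Each step queries at most $K$ saved rules. The remaining work consists of running sums and operations on $d\times d$ matrices. ∎

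### D.3 Proof of Corollary 1

Apply Proposition 1, and apply Theorem 1 with $R=\mathsf{Ban}_{30dH}(T)+1$. If $z=\bar R/T\to0$, the regret per episode is at most $Cd^{5/2}H^3z\log^7(2+dH/z)$, which tends to zero. If $R=\widetilde O(T^a)$ with $a\ge1/2$, the regret is $\widetilde O(T^a)$. For the reverse implications, choose $H\ge2B+2$. ∎

## E Proof of Theorem 2

Choose $K=1$, $\gamma=\alpha$, and

$$\iota=\lceil\log_2(2HT^2)\rceil,\quad M=80Hm,\quad\tau=R/m,\quad P=40H^2m,\quad n=\lceil T/P\rceil.$$

Condition (9) holds. If $T<P$, the trivial bound $HT$ suffices, so assume $T\ge P$.

In a phase of nominal length $T'\le T$, use $n_1=n':=\lceil T'/P\rceil$ and leave the constants (5) unchanged. The lemmas still apply, and the proof of Lemma H.1 shows that stages have at most $2n'$ episodes. Put $W=4HP\Gamma$.

**The good event.** At most $T$ stages are nonempty. By Lemma H.2, Azuma's inequality and robustness, the following hold together with probability at least $1-C/T$.

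- All stages are regular.
- Each of the $H$ learners has total regret at most $R$.
- In every stage, the sum of returns is within $Hs$ of $\sum_iJ(\pi^i)$.
- In every completed phase of length $T''$, that deviation is at most $H\sqrt{2\iota T''}$.

The complement contributes at most $CH$ to the expected regret. On the good event, Lemma H.4 bounds all offsets by $8H\sqrt d+\alpha/\kappa\le B$, whether or not stages are accurate.

We show by induction that every phase costs at most $W$.

**The target is nearly optimal.** We have $\Gamma\ge s\ge4\sqrt{T\iota/P}$, so $2H\sqrt{2\iota T}\le W$. If the previous phase cost at most $W$, it follows that

$$0\le J^*-v\le\eta:=\min\{H,4W/T'\}.$$

This also holds in the first phase. Moreover, $n'\eta\le4W/P+H\le17H\Gamma$.

**Every stage has bounded cost.** The shortfall test keeps a stage's total shortfall at most $3\Gamma+H$. Since $H+Hs\le\Gamma$, its cost is at most

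$$2n'\eta+3\Gamma+H+Hs\le40H\Gamma=:G.$$

**Few passes contain an inaccurate stage.** Here $\mathcal X$ is empty. An inaccurate stage therefore consumes more than $R/m$ of its learner's total regret. Thus at most $Hm$ passes contain one. Together they cost at most $H^2mG=HP\Gamma$.

**The other passes are cheap.** If all stages of a pass are accurate, Lemmas H.4 and H.5 bound the cost of each by $2mG/M+\Gamma=2\Gamma$. Because $v\le J^*$, each shortfall is at most $2\Gamma+Hs\le3\Gamma$. The shortfall test therefore does not end such a pass.

At most $Hm$ of these passes store a block, at most $P$ are completed, and at most one is cut off by the end of the phase. Their total cost is at most $2H\Gamma(Hm+P+1)\le3HP\Gamma$. The phase therefore costs at most $W$, which completes the induction.

There are at most $\iota$ phases. Since $s\le C\sqrt{T/(dH^2)}$,

$$W\le CH^5m\big(R+mH\sqrt d\,s\big)\le CdH^5\iota^2\big(R+d\sqrt T\big).\qquad∎$$

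## F Proof of Theorem 3

**Construction.** The states are $x_0,z_0,\dots,z_{d-1}$, the initial state is $x_0$, and $\mathcal A=[A]$. At $x_0$, an action $a\le d-1$ pays $0$ and leads to $z_a$. Every other action pays $1/2$ and leads to $z_0$. All $z$-states lead to $z_0$. Let $\phi(x,a)$ be the basis vector of the successor, so that (2) holds.

Models are indexed by $(i,a^\circ)\in[d-1]\times[A]$. At $z_i$, action $a^\circ$ pays $1$. Every other action at $z_i$ pays $a^\circ/(2A)$ with probability $1/A$, and $0$ otherwise. All other $z$-states pay $0$.

Call a nonzero reward at a $z$-state a *signal*. One signal identifies the model. The *null model* is the same except that all $z$-states pay $0$.

**The bandit is easy.** Act optimally for the null model and the current offset until a signal appears. Act optimally for the true model afterwards.

Before the signal, round $t$ has regret at most $p_t=D_t(z_i)$ and produces a signal with probability at least $p_t/A$. The expected regret is therefore at most $A$. Also,

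$$\mathbf 1\{\text{no signal through round }t\}\,\exp\Big(\sum_{u\le t}p_u/A\Big)$$

is a nonnegative supermartingale. By Ville's inequality, the regret is at most $1+A\ln(2T)$ with probability at least $1-1/(2T)$.

**The MDP is hard.** Draw $(i,a^\circ)$ uniformly. Couple the run of any algorithm with its run on the null model until the first signal. The null run is independent of $(i,a^\circ)$, so each of its episodes would produce a signal with probability at most $2/((d-1)A)$.

With probability at least $1/2$, there is thus no signal in $T$ episodes, and the total reward is at most $T/2$. The total reward never exceeds $T$, and $J^*=1$. Hence the expected regret is at least $T/4$. ∎

## G Proof of Corollary 2

**(a)** Take a $1/T$-net of the parameter ball, of size at most $(1+2\Theta T)^{d_r}$. Each net point $\theta'$ defines an expert that maximizes $g(\langle\phi_r,\theta'\rangle)+b$. The baseline does not affect differences between actions, so some expert loses at most $2/T$ per round.

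With $N$ experts and payoffs in $[0,1]$, Exp4 has expected regret at most $\sqrt{2T|\mathcal A|\ln N}$ (Lattimore and Szepesvári, 2020, Theorem 18.1). Apply it to $y+b$ after rescaling from $[-B,B+1]$. Then use Theorem 1.

**(b)** Let $\delta_c=g(c+1)-g(c)$, so that $0<\delta_2<\delta_0<1/2$. Give action $0$ the offset $(\delta_0+\delta_2)/2$ and action $1$ the offset $0$. Let $D$ be uniform on $2T$ states, with independent uniform values $c(x)$.

Each context is new with probability at least $1/2$. At a new context, either action has expected regret $(\delta_0-\delta_2)/4$. Hence $\mathsf{Ban}_{1/2}(T)\ge(\delta_0-\delta_2)T/8$, and Proposition 1 applies.

**(c)** At each state, $r+b$ is concave and $(1+B)$-Lipschitz. For 1-Lipschitz convex losses on the unit ball with subgaussian noise, Agarwal et al. (2013) obtain regret $\widetilde O(\mathrm{poly}(p)\sqrt T)$. Run one rescaled copy per state and use Theorem 1. ∎

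## H Technical Lemmas

Lemmas H.1–H.5 assume (5) and (9), and use the notation of Appendix D.1.

**Lemma H.1 (List size).** *Each list contains at most $m$ blocks. Each stage has at most $(K+1)n$ episodes.*

*Proof.* A block adds to $\Lambda_k$ a positive semidefinite matrix $F$ with

$$\mathrm{tr}(\Lambda_k^{-1}F)=\sum_iN_k(x_k^i,a_k^i)\ge1.$$

The determinant therefore at least doubles.

The matrices increase over time, so $N_k^i\ge\|\phi\|_2/\|\Lambda_k\|^{1/2}$. Each summand in (6) thus has operator norm at most $\|\Lambda_k\|^{1/2}$. Hence $\|\Lambda_k\|\le\kappa^2+T\|\Lambda_k\|^{1/2}$, which gives $\|\Lambda_k\|\le(\kappa+T)^2$. There are consequently at most $2d\log_2(1+T/\kappa)\le m$ blocks.

By induction on time, $|\mathcal L_{h-1}|\le m(K+1)n$. So $n_h\le\lceil n/2\rceil\le n$ for $h>1$. ∎

**Lemma H.2 (Concentration).** *Given the past, a stage is regular except with probability $2(H+1)e^{-\iota}$.*

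*Proof.* Consider a Hilbert-space martingale that starts at zero and has at most $\ell$ increments, each of norm at most $c$. Its norm ever exceeds $c\sqrt{2\ell\iota}$ with probability at most $2e^{-\iota}$ (Pinelis, 1994, Theorem 3.5).

We have $\|Z_k\|_F=\|\phi\|_2\le1$. Since $N_{h-1}\le N_{h-1}^i$, we also have $\|\Lambda_{h-1}^{-1/2}X\|_2\le2H$. Apply the inequality with $\ell=(K+1)n$, using $c=2$ for (C1) and $c=4H$ for (C2). ∎

**Lemma H.3 (Optimism from actions alone).** *Assume $(I_h)$. For every state $x$, all actions $a_1,\dots,a_K$, and every $j$,*

$$V_h^*(x)\le q(x,a_j)+3\gamma\max_{l}N_h(x,a_l)+\sum_l\Delta_l(x,a_l)+B\,\mathbf 1\{x\in\mathcal X\}.\tag{10}$$

*If training is completed and the stage is accurate, then $e=(V_h^*-\bar V_h)_+$ satisfies $n_h\mathbb E_De\le\tau$.*

*Proof.* If $x\in\mathcal X$, use $V_h^*-q\le H+8H\sqrt d\le B$.

Otherwise, suppress $x$ and choose $l$ with $\xi_l(a^*)\ge\alpha N_h(a^*)$. By $(I_h)$,

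$$V_h^*\le q(a^*)+\alpha N_h(a^*)\le(q+\xi_l)(a^*)\le(q+\xi_l)(a_l)+\Delta_l(a_l).$$

This proves (10) when $l=j$. When $l\ne j$, continue with

$$(q+\xi_l)(a_l)\le(q+\xi_j)(a_l)+2\gamma N_h(a_l)\le q(a_j)+\gamma N_h(a_j)+\Delta_j(a_j)+2\gamma N_h(a_l).$$

Now let $a_j$ be the proposal chosen by $\widehat\pi_h$. The first two terms of (10) then equal $r_h+\langle\phi,\widehat\beta_h\rangle+3\gamma N_h$ at $a_j$. They may be replaced by $(r_h+U_h)(a_j)$. Indeed, clipping at $0$ only increases them, and clipping at $H$ leaves a value of at least $H\ge V_h^*$.

Averaging over the round and the proposals bounds $e(x)$ by the average of the last two terms of (10). Integrating over $D$ gives the claim. ∎

**Lemma H.4 (From average to pointwise error).** *Suppose all stages so far are regular, and stage $h>1$ is completed. Then $\|\widehat\beta_{h-1}\|_2\le8H\sqrt d$. If also $(I_h)$ holds and the stage is accurate, then $(I_{h-1})$ holds.*

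*Proof.* Drop the subscript $h-1$. Put $L=|\mathcal L|$ and $c=H\sqrt d\,\kappa$, so that $\alpha=11c$.

If $L=0$, then $\widehat\beta=0$ and $\Lambda=\kappa^2I$. The claims follow from $\|\mu V_h^*\|_\Lambda\le c$ and $\bar V_h\ge0$.

Otherwise let $\Sigma=\sum_{i\in\mathcal L}\mathbb E_{\pi^i}[\phi\phi^\top/N^i]$, with functions evaluated at step $h-1$. Each block was played under a matrix $\Lambda'\preceq\Lambda$, for which $\|\Lambda^{-1/2}\Lambda'^{1/2}\|\le1$. Summing (C1) over the blocks gives

$$\|\Lambda^{-1/2}(\Lambda-\kappa^2I-\Sigma)\|\le ms\le\kappa.$$

Also $\|\kappa^2\Lambda^{-1/2}\|\le\kappa$. By (2), every $f:\mathcal S\to[0,2H]$ therefore satisfies

$$\|\Lambda^{-1/2}(\Lambda-\Sigma)\mu f\|_2\le4c.\tag{11}$$

*Estimation error.* We have $\mathbb EX=\Sigma\mu\bar V_h/L$ and $L/n_h\le M$. By (C2) and (11),

$$\|\widehat\beta-\mu\bar V_h\|_\Lambda\le2HMs+4c\le6c.\tag{12}$$

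Hence $\|\widehat\beta\|_2\le2H\sqrt d+6c/\kappa=8H\sqrt d$. The upper inequality of $(I_{h-1})$ follows from (12) by Cauchy–Schwarz.

*Bandit error.* Let $e$ be as in Lemma H.3. Since $e\ge0$, we have $\langle\phi,\mu e\rangle=\mathbb Pe\ge0$ everywhere. Using $N\le N^i$,

$$\|\Lambda^{-1/2}\Sigma\mu e\|_2\le\sum_{i\in\mathcal L}\mathbb E_{\pi^i}\Big[\frac{N}{N^i}\,\mathbb Pe\Big]\le L\,\mathbb E_De\le M\tau\le c.$$

With (11), this gives $\|\mu e\|_\Lambda\le5c$. Finally, $V_h^*\le\bar V_h+e$, so

$$\mathbb PV_h^*\le\langle\phi,\mu\bar V_h\rangle+\langle\phi,\mu e\rangle\le\langle\phi,\widehat\beta\rangle+11cN.\qquad∎$$

**Lemma H.5 (Cost of a stage).** *Suppose stage $h$, whether completed or interrupted, is regular and accurate. Suppose $(I_k)$ holds for all $k\ge h$, and every stored block costs at most $G$. Then the stage costs at most $(K+1)mG/M+\Gamma$.*

*Proof.* Assume the stage is nonempty, and split (3) at step $h$.

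*Steps before $h$.* Suppose $h>1$ and let $L=|\mathcal L_{h-1}|$. The terms of (3) are nonnegative. These steps therefore cost, per episode, at most the average suboptimality of the list, which is at most $\min\{H,mG/L\}$. There are at most $(K+1)(L/M+1)$ episodes. The total is at most

$$(K+1)mG/M+(K+1)H.$$

*Total novelty.* Fix $k\ge h$. By the novelty test, the realized sum of $N_k$ over the stage is at most $1+K/\kappa\le2$. Since $N_k=\mathrm{tr}(\Lambda_k^{-1/2}Z_k)$, condition (C1) gives

$$\sum_i\mathbb E_{\pi^i}N_k(x_k,a_k)\le2+s\sqrt d/\kappa\le3.\tag{13}$$

*Steps from $h$ onward.* By $(I_k)$, we have $U_k\le\mathbb P_k\bar V_{k+1}+4\gamma N_k$. Backward induction gives, whenever $\widehat\pi_k$ is defined,

$$\bar V_k(x)\le V_k^{\widehat\pi}(x)+4\gamma\,\mathbb E_{\widehat\pi}\Big[\sum_{k'\ge k}N_{k'}\,\Big|\,x_k=x\Big].\tag{14}$$

The remaining cost of an episode with policy $\pi$ is $\mathbb E_DV_h^*-\mathbb E_\pi\sum_{k\ge h}y_k$.

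For learner $j$ in round $t$, average (10) over $x\sim D$ and $a_l\sim\pi_{l,t}(x)$. Then use $q\le r_h+\mathbb P_h\bar V_{h+1}+\alpha N_h$ and (14). The remaining cost is at most

$$\epsilon_t+3\gamma\sum_l\mathbb E_{D,\pi_{l,t}}N_h+4\gamma\sum_{k\ge h}\mathbb E_\pi N_k.$$

For an evaluation episode, (14) bounds it by $\mathbb E_De+4\gamma\sum_{k\ge h}\mathbb E_\pi N_k$.

Sum over the stage, using (13) and Lemma H.3. The remaining costs total at most $(K+1)\tau+9K\gamma+12H\gamma$. Since $\tau\le\gamma$ and $1\le\gamma$, this quantity plus $(K+1)H$ is at most $25KH\gamma=\Gamma$. ∎

**Lemma H.6 (Boosting confidence).** *Let $B\ge1$ and $n\le T$, and put $\zeta=3B\sqrt{2n\iota}$. A learner with expected regret at most $R$ in Definition 1 yields one whose regret over $n$ rounds is at most $\iota(4R+5\zeta)$, except with probability $3\iota2^{-\iota}$.*

*Proof.* Run $\iota$ independent copies in turn. After each sweep, discard every copy whose cumulative payoff $\sum(y+b)$ is more than $2R+2\zeta$ below that of the best active copy.

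For the analysis, generate $n$ rounds for each copy in advance. By Markov's inequality and independence, some copy has regret at most $2R$, except with probability $2^{-\iota}$.

Let $w=\mathbb E_D\max_a(r+b)$. By the maximal Azuma inequality, except with probability $2\iota e^{-\iota}$, the following holds for every copy and every $t\le n$: its payoff after $t$ rounds is within $\zeta$ of $tw$ minus its regret.

On these events the good copy is never discarded. Any copy that survives a sweep has regret at most $4R+4\zeta$. One further round adds at most $3B\le\zeta$. Summing over the copies proves the bound. ∎
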